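# The Number of Fixed Points of a Recursive Self-Organizing Map Is Bounded Independently of Its Size Exactly up to Twice the Contraction Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Recursive Self-Organizing Map (RecSOM) processes sequences by feeding its own activity back through Gaussian units. Tiňo, Farkaš and van Mourik (2006) proved that its dynamics under a fixed input $s$ is contractive when the context parameter $\beta$ lies below an explicit bound $\Upsilon(s)$, which is at least $e/(2N)$ for $N$ neurons. We ask whether, above this bound, adding neurons increases the number of activity profiles that a fixed input can sustain. We find a second threshold, at exactly $2\Upsilon(s)$. If $\beta\le 2\Upsilon(s)$, in particular if $\beta\le e/N$, the number of fixed points is at most an absolute constant, whatever the weights and the size of the map. For every ratio $\beta/\Upsilon(s)>2$ and every $N\ge5$, there are weights for which each of the $N$ neurons is the winner at an attractive fixed point of its own. We also bound the number of periodic responses of a given period, independently of $N$, when the ratios stay below a constant smaller than 2. Our constants come from a compactness argument and are not explicit. The results concern what the architecture permits, not what learning produces.

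## 1 Introduction

The self-organizing map (Kohonen, 1982) represents vectorial data by the positions of winning neurons on a grid. Several extensions to sequences add feedback connections, so that the winner depends on past inputs as well (Hammer et al., 2004). In the Recursive SOM (RecSOM) of Voegtlin (2002), each neuron compares the entire previous activity profile with a stored context vector. A parameter $\beta$ sets the weight of this comparison.

Tiňo, Farkaš and van Mourik (2006) analyzed RecSOM through its fixed-input maps. They derived a bound $\Upsilon(s)$ such that the map for input $s$ is a contraction whenever $\beta<\Upsilon(s)$. When all the maps are contractions, the activity forgets its distant past and receptive fields tend to be organized by suffixes. The authors also argued for the importance of non-Markovian maps, which can have unbounded memory. Their bound gives no information about this regime.

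The simplest mechanism for unbounded memory is multistability. If a fixed-input map has several attractive fixed points, the network remembers which one it occupies for as long as that input is repeated. In this paper we address the following questions. How many fixed points can RecSOM have once $\beta$ exceeds $\Upsilon(s)$? With the ratio $\beta/\Upsilon(s)$ held constant, can this number be made arbitrarily large by using more neurons?

One might expect so, since a map of $N$ neurons has $N^2$ free context weights. For sigmoid networks the expectation is correct as soon as the analogous contraction bound is exceeded (section 5.2). RecSOM behaves differently. Let $\mathcal M(\lambda)$ be the supremum of the number of fixed points, over all sizes, weights and inputs with $\beta\le\lambda\Upsilon(s)$. The contraction bound gives $\mathcal M(\lambda)=1$ for $\lambda<1$. We prove that

$$
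\mathcal M(\lambda)<\infty\quad\text{if and only if}\quad\lambda\le2. \tag{1}
$$

The threshold itself belongs to the finite side. So the number of fixed points does not diverge as $\lambda$ approaches 2 from below: it stays under one constant and then jumps to infinity.

The proof starts from a strengthening of the contraction bound, which shows that areas are never expanded when $\beta\le2\Upsilon(s)$. For a single analytic system, strict contraction of areas is known to make the set of fixed points finite (Smith, 1986; Anikushin, 2026). We need a bound that is uniform in the dimension and that survives when the contraction is no longer strict.

Section 2 recalls the model. The upper bounds are proved in section 3, and section 4 constructs maps with many attractors above the threshold. Section 5 discusses consequences, limitations and related work, and section 6 concludes.

## 2 Recursive Self-Organizing Map and its gain

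Neuron $i\in\{1,\dots,N\}$ has an input weight vector $w_i$ and a context weight vector $c_i\in\mathbb R^N$. Given parameters $\alpha,\beta>0$, an input $s$ transforms the activity profile $y\in\mathbb R^N$ into $F_s(y)$, where

$$
F_{s,i}(y)=a_i(s)\,e^{-\beta\|y-c_i\|^2},\qquad a_i(s)=e^{-\alpha\|s-w_i\|^2}. \tag{2}
$$

The winner is the most active neuron. A fixed point is *attractive* if all eigenvalues of the Jacobian there have modulus less than 1.

The bound of Tiňo, Farkaš and van Mourik (2006) is $\Upsilon(s)=\frac e2\|a(s)\|^{-2}$. We call

$$
\lambda(s)=\frac{\beta}{\Upsilon(s)}=\frac{2\beta}{e}\|a(s)\|^2\le\frac{2\beta N}{e} \tag{3}
$$

the *gain* of the input $s$.

Put $x=\sqrt{2\beta}\,y$, $m_i=\sqrt{2\beta}\,c_i$ and $b_i=\sqrt{2\beta/e}\;a_i(s)$. This change of the state variable does not depend on $s$. It turns $F_s$ into the map $f$ with components

$$
f_i(x)=b_i\,G(\|x-m_i\|),\qquad G(t)=e^{(1-t^2)/2},\qquad \|b\|^2=\lambda(s). \tag{4}
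$$

Note that $G(1)=1$ and $|G'|\le1$. Any map of the form (4) with $b_i\ge0$ will be called a *layer* of gain $\|b\|^2$. Appending neurons with $b_i=0$, and zero coordinates to the vectors $m_i$, leaves the number of fixed points unchanged. In section 3 we may therefore assume $N\ge3$.

Multistability is possible at every gain $\lambda>1$. For $N=1$ and $m_1=1+\sqrt\lambda$, the point $\sqrt\lambda$ is fixed with slope $\sqrt\lambda>1$. As $f$ is positive and bounded, there is another fixed point on each side of it.

## 3 Fixed-input dynamics up to twice the contraction bound

The question of this section is whether RecSOMs of gain at most 2 can have more and more fixed points. We take the limit of a sequence of such maps and show that the fixed points of the limit form a compact set. This set consists of isolated points and closed curves, and only boundedly many fixed points can merge into an isolated one. Closed curves are excluded by comparing areas.

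We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt (Frobenius) norm. For a smooth map $T$, let $J_T(x)$ be the supremum of the factors by which $DT(x)$ multiplies two-dimensional areas. In finite dimensions, $J_T=\sigma_1\sigma_2$, where $\sigma_1\ge\sigma_2\ge\dots$ are the singular values of $DT$. Clearly $J_{T\circ T'}(x)\le J_T(T'(x))\,J_{T'}(x)$.

**Lemma 3.1** *A layer $f$ of gain $\lambda$ satisfies, for all $x\in\mathbb R^N$,*

$$
2J_f(x)\le\|Df(x)\|_{\rm HS}^2\le\lambda-\|f(x)-b\|^2. \tag{5}
$$

*It extends holomorphically to $\mathbb C^N$, with $\|f(x+\mathrm ix')\|\le\sqrt{e\lambda}\,e^{\|x'\|^2/2}$ for real $x,x'$.*

*Proof:* The first inequality is $2\sigma_1\sigma_2\le\sigma_1^2+\sigma_2^2$. Let $\rho=G(\|x-m_i\|)$, so that $\|x-m_i\|^2=1-2\log\rho$. Since $\log\rho\ge1-1/\rho$,

$$
\|\nabla f_i(x)\|^2=b_i^2\rho^2(1-2\log\rho)\le b_i^2(2\rho-\rho^2)=b_i^2-(f_i(x)-b_i)^2 .
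$$

Summing over $i$ gives (5). The last claim follows from $|f_i(x+\mathrm ix')|=f_i(x)\,e^{\|x'\|^2/2}$. *Q.E.D.*

In Lemmas 3.2–3.7 we consider a sequence of maps $T_n:\mathbb R^{N_n}\to\mathbb R^{N_n}$ of one of two kinds:

- **(A)** each $T_n$ is a layer of gain at most 2;
- **(B)** each $T_n$ is a composition of $p$ layers of gain at most $\lambda_0<2$, with $p$ and $\lambda_0$ independent of $n$.

In both cases $J_{T_n}\le1$, and the third singular value of $DT_n$ is bounded by a constant $\sigma<1$. In case (A), we can take $\sigma=\sqrt{2/3}$. In case (B), $\sigma_3^2\le J_{T_n}\le\lambda_0/2$. By Lemma 3.1, the $T_n$ are uniformly bounded on the sets $\|\operatorname{Im}x\|\le1$. By Cauchy's estimates, their derivatives of each order are uniformly bounded on $\|\operatorname{Im}x\|\le\frac12$.

Fix a free ultrafilter on the positive integers. *All limits in $n$ are taken along this ultrafilter*, and "for almost all $n$" means for a set of indices belonging to it. Every bounded real sequence then has a limit. By Montel's theorem, every bounded sequence of holomorphic functions on a ball in $\mathbb C^2$ converges locally uniformly, together with its derivatives.

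Let $\mathcal H$ be the space of bounded sequences $x_n\in\mathbb R^{N_n}$, two sequences being identified when their difference tends to zero. We write $[x_n]$ for the class of a sequence. With the inner product $\lim\langle x_n,x_n'\rangle$, this is a Hilbert space, the ultraproduct of the state spaces (Heinrich, 1980). The uniform bounds on derivatives show that

$$
T[x_n]=[T_n(x_n)]
$$

defines a smooth map of $\mathcal H$, with $DT[x_n][v_n]=[DT_n(x_n)v_n]$. The function $J_T$ is continuous, and $J_T[x_n]=\lim J_{T_n}(x_n)\le1$. Let $Z$ be the set of fixed points of $T$.

**Lemma 3.2** *The set $Z$ is compact.*

*Proof:* The set is closed and bounded. Any sequence in $Z$ has a subsequence $x^k$ converging weakly to some $\bar x=[\bar x_n]$, with $\|x^k-\bar x\|\to r$. We may assume $r>0$, since otherwise the subsequence converges.

Let $f_n$ be the first layer of $T_n$, with parameters $b_i,m_i$ (we suppress their dependence on $n$), and let $f$ be the corresponding map of $\mathcal H$. As $x^k=T(x^k)$ is a continuous function of $f(x^k)$, it suffices to show that $f(x^k)$ converges. We claim that its limit is $g=[g_n]$, where

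$$
g_{n,i}=b_i\,G\Big(\sqrt{r^2+\|\bar x_n-m_i\|^2}\Big).
$$

Suppose that $\|f(x^k)-g\|\ge\epsilon>0$ for infinitely many $k$. The vectors $v^k=x^k-\bar x$ tend weakly to zero. Hence, for any $L$, we can select $L$ of these indices so that every entry of the Gram matrix of the $v^k$ differs from that of $r^2I$ by less than $r^2/L$. For almost all $n$, the same is true of their representatives $v_n^k$. That Gram matrix has norm at most $2r^2$, so $\sum_k\langle v_n^k,\tau\rangle^2\le2r^2$ for every unit vector $\tau$.

Write $d=\bar x_n-m_i=\|d\|\tau$. Then

$$
\Big|\|v_n^k+d\|-\sqrt{r^2+\|d\|^2}\Big|
\le\frac{\big|\|v_n^k\|^2-r^2\big|+2|\langle v_n^k,d\rangle|}{\sqrt{r^2+\|d\|^2}}
\le\frac rL+2|\langle v_n^k,\tau\rangle| .
$$

The squares of the right-hand sides sum over the selected $k$ to at most $18r^2$. Using $|G'|\le1$, multiplying by $b_i^2$ and summing over $i$, we obtain $L\epsilon^2\le36r^2$. This is false for large $L$. *Q.E.D.*

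Next, we apply a Lyapunov–Schmidt reduction with constants independent of $n$. Fix $z=[z_n]\in Z$ and put $A_n=DT_n(z_n)$. Let $E_n$ be the plane spanned by two leading right singular vectors of $A_n$, and let $P_n$ be the orthogonal projection onto it. We identify $E_n$ isometrically with $\mathbb R^2$.

**Lemma 3.3** *There is $\delta\in(0,\frac14]$ such that, for almost all $n$, there are holomorphic maps $\psi_n$ and $V_n$ on the ball $\|v\|<\delta$ in $\mathbb C^2$ with the following properties.*

1. *They are uniformly bounded, with $\|\psi_n\|\le\frac14$ and $\psi_n(0)\to0$. For real $v$, $\psi_n(v)\in E_n^\perp$ and $V_n(v)\in E_n$.*
2. *The map $\Psi_n(v)=z_n+v+\psi_n(v)$ satisfies*

$$
T_n(\Psi_n(v))=\Psi_n(v)+V_n(v). \tag{6}
$$

3. *Every fixed point $x$ of $T_n$ with $\|x-z_n\|<\delta$ equals $\Psi_n(v)$, where $v=P_n(x-z_n)$ is a zero of $V_n$.*
4. *Let $V=\lim V_n$ and $\Psi(v)=[\Psi_n(v)]$. Then $\Psi$ is a smooth embedding of the real disc into $\mathcal H$, with $\Psi(0)=z$. Near $z$, the set $Z$ is the image under $\Psi$ of the real zeros of $V$.*

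*Proof:* Let $M$ bound the first two derivatives of all $T_n$ on $\|\operatorname{Im}x\|\le\frac12$. Choose $\delta\le\delta_1\le\frac14$ with $2M\delta_1\le(1-\sigma)/2$ and $M\delta\le(1-\sigma)\delta_1/4$. For $\|v\|<\delta$, consider

$$
\Phi_v(\eta)=(I-P_n)\big(T_n(z_n+v+\eta)-z_n\big)
$$

on the ball $\|\eta\|\le\delta_1$ in the complexification of $E_n^\perp$.

Since $A_n$ has norm at most $\sigma$ on $E_n^\perp$, the Lipschitz constant of $\Phi_v$ is at most $(1+\sigma)/2$. Also $\|\Phi_v(0)\|\le M\|v\|+\|T_n(z_n)-z_n\|$, and the last term tends to zero. So for almost all $n$, $\Phi_v$ is a contraction of the ball into itself. Its fixed point $\psi_n(v)$ is a uniform limit of iterates, hence holomorphic in $v$ and real for real $v$. Putting

$$
V_n(v)=P_n\big(T_n(\Psi_n(v))-z_n\big)-v
$$

gives properties 1–3.

The map $\Psi$ is smooth by Cauchy's estimates, and it parametrizes a graph over a plane. By (6), it takes real zeros of $V$ into $Z$. Conversely, let $x=[z_n+v_n+\eta_n]\in Z$ with $\|x-z\|<\delta$, $v_n\in E_n$ and $\eta_n\in E_n^\perp$. Then $\Phi_{v_n}(\eta_n)-\eta_n\to0$, and so $\eta_n-\psi_n(v_n)\to0$. Thus $x=\Psi(v)$ for $v=\lim v_n$, and $V(v)=0$ by (6). *Q.E.D.*

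We regard $V_n$ and $V$ as planar vector fields. The next two lemmas treat the degenerate case, which arises only at the threshold.

**Lemma 3.4** *Suppose that $DV(0)=0$. Then $V=Q+C+O(\|v\|^4)$, where $Q$ and $C$ are homogeneous of degrees 2 and 3, and*

$$
\operatorname{div}Q=0,\qquad\langle DC(v)\tau,\tau\rangle<0\quad\text{for all nonzero }v,\tau\in\mathbb R^2. \tag{7}
$$

*Moreover, $D\psi_n(0)\to0$, and there is a constant $\kappa$ such that, on the real disc $\|v\|\le\delta/2$,*

$$
\operatorname{div}V_n\le\kappa\,\|DV_n\|\big(\|DV_n\|+\|D\psi_n\|^2\big). \tag{8}
$$

*Proof:* Let $\Pi_n$ be the range of $D\Psi_n(0)$, that is, the graph of $D\psi_n(0)$. Differentiating (6) at $0$ shows that $A_n$ differs from the identity on $\Pi_n$ by $o(1)$. Hence $J_T(z)=1$, and we are in case (A).

The plane $\Pi_n$ contributes $2-o(1)$ to $\|A_n\|_{\rm HS}^2$. By (5), $\|T_n(z_n)-b\|\to0$, and $A_n$ is within $o(1)$ of the orthogonal projection onto $\Pi_n$ in the Hilbert–Schmidt norm. Its leading singular plane $E_n$ therefore approaches $\Pi_n$, and

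$$
\|A_n-P_n\|_{\rm HS}\to0,\qquad D\psi_n(0)\to0. \tag{9}
$$

Put $u_i=m_i-z_n$ and $\varphi_i=b_iG(\|u_i\|)$. Then

$$
T_{n,i}(z_n+x)=\varphi_i\,e^{\langle u_i,x\rangle-\|x\|^2/2},\qquad(A_nx)_i=\varphi_i\langle u_i,x\rangle .
$$

Let $\mu_n$ be the measure on $\mathbb R^2$ with mass $\varphi_i^2$ at each point $P_nu_i$. We have $\sum_i\varphi_i^2e^{4\|u_i\|}\le2e^5$. So $\mu_n$ converges weakly to a measure $\mu$, and the integrals of continuous functions of growth $O(e^{3\|u\|})$ converge too. Both

$$
\sum_ib_i^2\big(G(\|u_i\|)-1\big)^2=\|T_n(z_n)-b\|^2\quad\text{and}\quad\sum_i\varphi_i^2\|u_i-P_nu_i\|^2=\|A_n(I-P_n)\|_{\rm HS}^2
$$

tend to zero, so $\mu$ is supported on the unit circle. By (9), $\int\langle u,\tau\rangle^2d\mu=\lim\|A_n\tau\|^2=\|\tau\|^2$. In particular, $\mu$ has mass 2.

For real $v$ and a unit vector $\tau\in E_n$, equations (6) and (9) give

$$
\begin{aligned}
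\langle\tau,v+V_n(v)\rangle&=\langle A_n\tau,\;T_n(\Psi_n(v))-T_n(z_n)\rangle+o(1)\\
&=\sum_i\varphi_i^2\langle u_i,\tau\rangle\Big(e^{\langle u_i,v+\psi_n(v)\rangle-\|v\|^2/2-\|\psi_n(v)\|^2/2}-1\Big)+o(1).
\end{aligned}
$$

By the Cauchy–Schwarz inequality, deleting $\langle u_i,\psi_n(v)\rangle$ from the exponent changes the sum by at most

$$
\Big(\sum_i\varphi_i^2\|u_i\|^2e^{2\|u_i\|}\Big)^{1/2}\|A_n\psi_n(v)\| ,
$$

which tends to zero by (9). Also, $\lim\|\psi_n(v)\|^2=O(\|v\|^4)$. Hence

$$
v+V(v)=\int u\big(e^{\langle u,v\rangle-\|v\|^2/2}-1\big)\,d\mu(u)+O(\|v\|^4).
$$

Expanding the exponential, we find

$$
Q(v)=\frac12\int u\big(\langle u,v\rangle^2-\|v\|^2\big)d\mu,\qquad C(v)=\frac16\int u\langle u,v\rangle^3d\mu-\frac12\|v\|^2v .
$$

Since $\|u\|=1$, we have $\operatorname{div}Q=0$. For unit vectors $v,\tau$, put $k=|\langle v,\tau\rangle|$. On the unit circle, $|\langle u,v\rangle\langle u,\tau\rangle|\le(1+k)/2$. Therefore

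$$
\langle DC(v)\tau,\tau\rangle=\frac12\int\langle u,v\rangle^2\langle u,\tau\rangle^2d\mu-\frac12-k^2\le\frac{(1+k)^2}4-\frac12-k^2\le-\frac16 .
$$

This proves (7).

Finally, put $X=DV_n(v)$ and $Y=D\psi_n(v)^{\sf T}D\psi_n(v)$. Differentiating (6) and using $J_{T_n}\le1$ gives

$$
\det\big((I+X)^{\sf T}(I+X)+Y\big)-\det(I+Y)\le0 .
$$

The left-hand side is a polynomial in the entries of $X$ and $Y$. It vanishes when $X=0$, and its linear part is $2\operatorname{tr}X$. On bounded sets it thus equals $2\operatorname{tr}X+O(\|X\|(\|X\|+\|Y\|))$, which proves (8). *Q.E.D.*

We shall use two standard facts.

- **Factorization.** Real polynomials, and real convergent power series, in two variables form unique factorization domains. Coprime elements remain coprime over $\mathbb C$, and their common complex zeros are isolated.
- **Conservation of multiplicity** (Arnold, Gusein-Zade & Varchenko, 1985, section 5). If holomorphic maps from a domain in $\mathbb C^2$ to $\mathbb C^2$ converge locally uniformly, then an isolated zero of the limit has a neighborhood in which their number of zeros is eventually at most its multiplicity, which is finite.

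**Lemma 3.5** *Suppose that $DV(0)=0$ and $Q=0$. Then $0$ is an isolated real zero of $V$. In some neighborhood of $0$, the number of real zeros of $V_n$ is bounded by a constant for almost all $n$.*

The second claim does not follow directly from conservation of multiplicity. For uniform $\mu$ we have $C(v)=-\frac38\|v\|^2v$, which vanishes on two complex lines.

*Proof:* By Euler's identity and (7), $3\langle C(v),v\rangle=\langle DC(v)v,v\rangle<0$ for real $v\neq0$. Hence $\|C(v)\|\ge\epsilon\|v\|^3$ on $\mathbb R^2$ for some $\epsilon>0$. This proves the first claim.

By (7), $\operatorname{div}C$ is a negative definite quadratic form. So $\operatorname{div}V$ has a nondegenerate critical point at $0$, and $\operatorname{div}V_n$ has a real critical point $o_n\to0$. Expand into homogeneous parts, with a remainder uniform in $n$:

$$
V_n(o_n+v)=V_{n,0}+V_{n,1}(v)+V_{n,2}(v)+V_{n,3}(v)+O(\|v\|^4).
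$$

Here $V_{n,3}\to C$, and $\operatorname{div}V_{n,2}=0$ by the choice of $o_n$. Let $\|V_{n,j}\|$ denote the maximum on the real unit circle, and put

$$
r_n=\max_{j\le2}\|V_{n,j}\|^{1/(3-j)}\to0 .
$$

On a fixed small real disc, for almost all $n$,

$$
\|V_n(o_n+v)\|\ge\tfrac\epsilon2\|v\|^3-r_n\|v\|^2-r_n^2\|v\|-r_n^3 .
$$

All zeros in that disc thus satisfy $\|v\|\le Lr_n$, for a constant $L$. If $r_n=0$ for almost all $n$, we are done. Otherwise,

$$
r_n^{-3}V_n(o_n+r_n\zeta)\to W(\zeta)=W_0+W_1(\zeta)+W_2(\zeta)+C(\zeta)
$$

locally uniformly on $\mathbb C^2$. The homogeneous parts $W_0,W_1,W_2$ are not all zero, and $\operatorname{div}W_2=0$. Dividing (8) by $r_n^2$ and passing to the limit gives $\operatorname{div}W\le0$ on $\mathbb R^2$. Since $\operatorname{div}W=\operatorname{tr}W_1+\operatorname{div}C$, it follows that

$$
\operatorname{div}W(\zeta)<0\quad\text{for all real }\zeta\ne0. \tag{10}
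$$

Write $W=gU$, where the real polynomial $g$ is the greatest common divisor of the components of $W$. We claim that $g$ has no real zero. Its top-degree part divides $C$, and so does not vanish on $\mathbb R^2\setminus\{0\}$. Thus either $g$ is constant or, up to sign,

$$
g(\zeta)=q(\zeta-\zeta_0)-\gamma
$$

with a positive definite quadratic form $q$. In the latter case we must show that $\gamma<0$.

If $\gamma>0$, then $W$ vanishes on an ellipse. The integral of $\operatorname{div}W$ over its interior is then zero, contrary to (10).

If $\gamma=0$, then $DW(\zeta_0)=0$, so $\zeta_0=0$ by (10). Hence $W=qU$ with $U$ affine, so that $W_0=0$, $W_1=0$ and $W_2=q\,U(0)$. Now $0=\operatorname{div}W_2=\langle\nabla q,U(0)\rangle$ forces $U(0)=0$. So $W_2=0$ as well, a contradiction.

The claim implies that $W$ has finitely many real zeros, each isolated among its complex zeros. Conservation of multiplicity now bounds the number of real zeros of $V_n(o_n+r_n\zeta)$ in the disc $\|\zeta\|\le L$. *Q.E.D.*

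**Lemma 3.6** *Every $z=[z_n]\in Z$ is of one of the following types.*

1. *The point $z$ is isolated in $Z$. There are $\epsilon>0$ and $M<\infty$ such that, for almost all $n$, $T_n$ has at most $M$ fixed points within distance $\epsilon$ of $z_n$.*
2. *A neighborhood of $z$ in $Z$ is a smoothly embedded open arc.*

*Proof:* By Lemma 3.3, it suffices to study the zeros of $V$ and $V_n$. Lemma 3.5 gives type 1 when $V$ vanishes at $0$ to order at least 3.

Otherwise, write $V=hU$, where the real convergent power series $h$ is the greatest common divisor of the components of $V$. Then $U$ has no complex zero near $0$, except possibly $0$ itself, and $h$ vanishes to order at most 2.

If $h(0)\ne0$, conservation of multiplicity gives type 1. If $h$ vanishes to order 1, the real zeros of $V$ near $0$ form the smooth arc $h=0$, which gives type 2.

Suppose that $h$ vanishes to order 2, with quadratic part $h_2$. Then Lemma 3.4 applies, with $Q=h_2\,U(0)$ and $U(0)\neq0$. The equation $\operatorname{div}Q=0$ says that $h_2$ is constant in the direction $U(0)$. So $h_2$ is a multiple of $\langle v,\tau\rangle^2$, where $\tau$ is a unit vector orthogonal to $U(0)$.

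The function $\langle U,\tau\rangle$ vanishes at $0$. Hence the cubic part $\langle C(v),\tau\rangle$ of $\langle V,\tau\rangle=h\langle U,\tau\rangle$ is divisible by $\langle v,\tau\rangle^2$. Its gradient therefore vanishes at $v=U(0)$. This gives $\langle DC(U(0))\tau,\tau\rangle=0$, contrary to (7). *Q.E.D.*

The last lemma is a version of the Bendixson criterion.

**Lemma 3.7** *The set $Z$ contains no smoothly embedded circle.*

*Proof:* At most one point of $Z$ has $J_T=1$. There is none in case (B). In case (A), (5) shows that such a point must be the class of the sequence of vectors $b$.

Suppose that $\Gamma(\theta)$ is a regular parametrization of a circle in $Z$. Choose a point $z$ on it with $J_T(z)<1$, and let $\tau$ be the unit tangent there. Take a small ball $B$ around $z$ such that $J_T\le1-\eta$ on $B$ for some $\eta>0$, and $\langle\Gamma',\tau\rangle>0$ whenever $\Gamma\in B$. Let $\chi\ge0$ be a smooth function supported in $B$, with bounded gradient and $\chi(z)>0$. Then

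$$
\mathcal I=\oint_\Gamma\chi\;d\langle x,\tau\rangle>0 .
$$

Consider the parametrized surfaces $S_k(\varrho,\theta)=T^k(\varrho\,\Gamma(\theta))$, $0\le\varrho\le1$. Each is constant at $\varrho=0$ and equals $\Gamma$ at $\varrho=1$. Let $\mathcal A_k$ be the area of $S_k$, counted with multiplicity, and let $\mathcal A_k'$ be the area of its part inside $B$. Stokes' theorem gives $\mathcal I\le\mathcal A_k'\sup\|\nabla\chi\|$. Since $J_T\le1$ everywhere,

$$
\mathcal A_{k+1}\le\mathcal A_k-\eta\mathcal A_k'\le\mathcal A_k-\frac{\eta\,\mathcal I}{\sup\|\nabla\chi\|}.
$$

So $\mathcal A_k<0$ for large $k$, which is impossible. *Q.E.D.*

**Theorem 3.8** *There is an absolute constant $K$ such that, for every RecSOM and every input $s$ with $\beta\le2\Upsilon(s)$, the map $F_s$ has at most $K$ fixed points.*

*Moreover, for every $p\ge1$ and $\lambda_0<2$ there is a constant $K(p,\lambda_0)$ such that, for every RecSOM and all inputs $s_1,\dots,s_p$ of gain at most $\lambda_0$, the map $F_{s_p}\circ\dots\circ F_{s_1}$ has at most $K(p,\lambda_0)$ fixed points.*

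*Proof:* If either statement fails, there is a sequence of kind (A) or (B) in which $T_n$ has at least $n$ fixed points.

By Lemmas 3.2 and 3.6, the non-isolated points of $Z$ form a compact smooth one-dimensional manifold without boundary. By Lemma 3.7, this manifold is empty. So $Z$ consists of finitely many points $z^j=[z_n^j]$, all of type 1, with constants $\epsilon_j$ and $M_j$.

For almost all $n$, every fixed point of $T_n$ lies within $\epsilon_j$ of some $z_n^j$. Otherwise, choosing an exceptional fixed point $x_n$ for almost all $n$ would give a further point $[x_n]$ of $Z$. Hence $T_n$ has at most $\sum_jM_j$ fixed points for almost all $n$. This is a contradiction, because a free ultrafilter contains no finite set. *Q.E.D.*

Using (3), we obtain a condition that involves neither the weights nor the input.

**Corollary 3.9** *If a RecSOM with $N$ neurons has $\beta\le e/N$, then each of its fixed-input maps has at most $K$ fixed points.*

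## 4 Ring maps above the threshold

The proof of Lemma 3.4 suggests where to look for a transition. In the degenerate case, the context vectors concentrate on a circle around the fixed point. We now space them evenly on such a circle.

**Theorem 4.1** *Let $\lambda>2$, $N\ge5$, $\alpha>0$ and $0<a<1$, and put $\beta=\lambda e/(2Na^2)$. There is a RecSOM with these parameters and three-dimensional inputs, and an input $s$ of gain $\lambda$, such that:*

1. *$F_s$ has attractive fixed points $y^1,\dots,y^N$, and neuron $k$ is the unique winner at $y^k$;*
2. *for all $j,k$ there is an input $s'$ with $F_{s'}(y^j)=y^k$;*
3. *all context weights lie in $[0,2a/\sqrt e\,]$.*

*Proof:* Let $u_i=(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N)$. Define $\omega>0$ by $e^{-2\alpha\omega^2}=a$, and take $w_i=(\omega u_i,0)$ and $s=(0,0,\omega)$. Then $a_i(s)=a$, so $b_i=\sqrt{\lambda/N}$ and the gain is $\lambda$.

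For a parameter $r\in(0,1)$, put $\Lambda=\lambda e^{1-r^2}$. In the coordinates of (4), let the $j$-th entry of $m_i$ be

$$
m_{ij}=\frac{\sqrt\Lambda+\sqrt2\,r\langle u_i,u_j\rangle}{\sqrt N}.
$$

The mean of the vectors $m_i$ is $\bar m=\sqrt{\Lambda/N}\,(1,\dots,1)$. Each $m_i-\bar m$ has norm $r$ and is orthogonal to $\bar m$. Consequently $f=\iota\circ\pi$, where

$$
\pi(x)=\Big(e^{-\|x-\bar m\|^2/2},\;r\sqrt{2/N}\sum_jx_ju_j\Big),\qquad\iota(\rho,\xi)_i=\sqrt{\Lambda/N}\,\rho\,e^{\langle\xi,u_i\rangle}.
$$

The map $\iota$ takes fixed points of $\pi\circ\iota$ to fixed points of $f$, and the two Jacobians have the same nonzero eigenvalues. With $S(\xi)=\frac1N\sum_ie^{\langle\xi,u_i\rangle}$, the map $\pi\circ\iota$ of $\mathbb R\times\mathbb R^2$ reads

$$
\rho_+=\exp\Big\{-\frac\Lambda2\big(\rho^2S(2\xi)-2\rho S(\xi)+1\big)\Big\},\qquad\xi_+=r\sqrt{2\Lambda}\,\rho\,\nabla S(\xi). \tag{11}
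$$

It commutes with the symmetries of the regular $N$-gon. In polar coordinates $\xi=t(\cos\theta,\sin\theta)$,

$$
S=I_0(t)+2\sum_{l\ge1}I_{lN}(t)\cos(lN\theta), \tag{12}
$$

where the modified Bessel function $I_k(t)$ is positive for $t>0$ and of order $t^k$ as $t\to0$. Since $N\ge5$, the restriction of $S$ to the first axis is $S_0(t)=1+t^2/4+t^4/64+O(t^5)$.

A point $(\rho,(t,0))$ with $t\neq0$ is fixed exactly when

$$
\rho=\exp\Big\{-\frac\Lambda2\big(\rho^2S_0(2t)-2\rho S_0(t)+1\big)\Big\},\qquad r\sqrt{2\Lambda}\,\rho\,\frac{S_0'(t)}t=1. \tag{13}
$$

We solve for $\rho$ and $r$ in terms of $t$. At $t=0$, the equations hold if $\rho=1$ and $r^2\Lambda=2$. The function $r^2\Lambda=\lambda r^2e^{1-r^2}$ increases from $0$ to $\lambda$ on $(0,1)$, with positive derivative. *Because $\lambda>2$*, it takes the value 2 at some $r_0\in(0,1)$. The corresponding value of $\Lambda$ is $\Lambda_0=2/r_0^2>2$.

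At this solution, the Jacobian of (13) in $(\rho,r)$ is triangular and invertible, and the derivatives in $t$ vanish. The implicit function theorem gives solutions with $\rho=1+O(t^2)$ and $r=r_0+O(t^2)$. We use such a solution with $t>0$ small.

By reflection symmetry, the Jacobian of (11) at the fixed point splits into an angular eigenvalue and a block in the variables $(t,\rho)$. By (12) and (13), the angular eigenvalue is

$$
1+\frac{\partial_\theta^2S}{tS_0'(t)}=1-\frac{2N^2\sum_{l\ge1}l^2I_{lN}(t)}{tS_0'(t)}. \tag{14}
$$

It lies in $(0,1)$ for small $t>0$. The remaining block is

$$
\begin{pmatrix}tS_0''(t)/S_0'(t)&t/\rho\\-\Lambda\rho^2\big(\rho S_0'(2t)-S_0'(t)\big)&-\Lambda\rho\big(\rho S_0(2t)-S_0(t)\big)\end{pmatrix}
=\begin{pmatrix}1+\frac{t^2}4+O(t^3)&t+O(t^3)\\-\frac{\Lambda_0t}2+O(t^3)&O(t^2)\end{pmatrix}.
$$

Its eigenvalues are $O(t^2)$ and $1-(\frac{\Lambda_0}2-\frac14)t^2+O(t^3)$. Both have modulus less than 1 for small $t>0$.

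By symmetry, all the points $y^k=\iota(\rho,tu_k)/\sqrt{2\beta}$ are attractive fixed points of $F_s$. The entry $y_i^k$ is proportional to $e^{t\langle u_k,u_i\rangle}$, which is largest only at $i=k$. This proves 1.

For 2, let $\nu=t(u_k-u_j)/(2\alpha\omega)$ and $s'=(\nu,\sqrt{\omega^2-\|\nu\|^2})$, which is defined for small $t$. Then $a_i(s')=a\,e^{t\langle u_k-u_j,u_i\rangle}$, and so $F_{s'}(y^j)=y^k$.

For 3, note that as $t\to0$,

$$
c_{ij}=\frac{m_{ij}}{\sqrt{2\beta}}\to a\,e^{-r_0^2/2}\big(1+r_0^2\langle u_i,u_j\rangle\big).
$$

Since $r_0<1$, these limits lie strictly between $0$ and $2a/\sqrt e$. *Q.E.D.*

Theorems 3.8 and 4.1 together prove (1). Taking $a$ close to 1 shows that the constant in Corollary 3.9 is also optimal: for $N\ge5$, every $\beta>e/N$ permits $N$ attractive fixed points. Taking $a\le\sqrt e/2$ shows that the threshold $2\Upsilon(s)$ is unchanged if the context weights must lie in $[0,1]$, like the activities.

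## 5 Discussion

### 5.1 Non-Markovian maps and finite automata

The maps of section 4 are non-Markovian in a strong sense. One input moves the network from any of its $N$ attractors to any other. The position of the winner then records the result through an arbitrarily long block of the symbol $s$. No suffix of bounded length determines the winner.

Below the threshold, Theorem 3.8 restricts the automata that can be represented. Say that a RecSOM *realizes* a deterministic automaton with transition function $\Delta$ if there are pairwise disjoint, nonempty, compact convex sets $B_q$, one for each state, with $F_s(B_q)\subseteq B_{\Delta(q,s)}$.

**Corollary 5.1** *If a RecSOM realizes an automaton in this sense, then a symbol of gain at most 2 fixes at most $K$ states. In particular, if such a symbol leaves every state unchanged, the automaton has at most $K$ states, however many neurons are used.*

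*Proof:* If $\Delta(q,s)=q$, Brouwer's theorem gives a fixed point of $F_s$ in $B_q$. These points are distinct, so Theorem 3.8 applies. *Q.E.D.*

### 5.2 Comparison with sigmoid networks

Analyticity and contraction of areas do not by themselves give a bound independent of size. The network $x\mapsto\tanh(Wx+h)$ is a contraction if $\|W\|_{\rm HS}<1$. Yet it can have arbitrarily many fixed points with $\|W\|_{\rm HS}$ arbitrarily close to 1 and $W$ of rank one, so that all areas are collapsed.

To see this, let $W_{ij}=\ell_iq_j$. Fixed points correspond to solutions of

$$
\zeta=\sum_iq_i\tanh(\ell_i\zeta+h_i).
$$

Take an odd number $k$ of units with $\ell_i=\eta$, $q_i=(-1)^i\eta$ and $h_i=-iL$. For large $L$, their contribution to the sum alternates in sign at the points $\eta\zeta=(j+\frac12)L$, $j=0,\dots,k$. Add $M$ units with $\ell_i=q_i=M^{-1/2}$ and $h_i=0$. These contribute $\sqrt M\tanh(\zeta/\sqrt M)$, which tends to $\zeta$ as $M\to\infty$. For large $M$ there are thus at least $k$ fixed points, while $\|W\|_{\rm HS}=1+k\eta^2$ with $\eta>0$ arbitrary.

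The example uses units operating on very different scales. In RecSOM, all units share the width set by $\beta$, and this is what makes the family of maps compact.

### 5.3 Limitations

Our proof gives no numerical value for $K$. It counts fixed points and responses of a given period, so it does not bound the total number of periodic or aperiodic attractors. For $p\ge2$, we have not settled whether the second part of Theorem 3.8 extends to $\lambda_0=2$.

The attractors of section 4 lie close together, and the eigenvalue (14) differs from 1 only by $O(t^{N-2})$. They survive sufficiently small perturbations of the weights, but we claim no tolerance uniform in $N$.

We have also not shown that learning produces such maps. In the first two experiments of Tiňo, Farkaš and van Mourik (2006), the reported bounds correspond to gains between about 2.4 and 44, and unique fixed points were observed. In view of Theorem 4.1, that behavior reflects the learnt weights and is not forced by the gain.

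### 5.4 Related work

Voegtlin (2002) obtained local contraction for $\beta<e/(2N)$. Tiňo, Farkaš and van Mourik (2006) made the result global and introduced $\Upsilon(s)$. Their contraction coefficient $\sqrt{\lambda(s)}$ is recovered from (5) by discarding the last term and all singular values but the largest. We know of no earlier size-independent bound on the number of fixed points of RecSOM at any gain above 1.

Hammer and Tiňo (2003) relate small weights to finite memory in general recurrent networks. The capacity of recursive unsupervised models for symbol processing is studied by Hammer et al. (2004), Strickert and Hammer (2005), and Hammer and Neubauer (2006). Ceni et al. (2020) introduce the echo index, which counts the stable responses to a given input sequence. For random sigmoid networks, Wainrib and Touboul (2013) describe a transition from one equilibrium to exponentially many. Our upper bounds concern all weights, not typical ones.

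The idea of excluding closed invariant curves by contraction of areas, and of deducing that an analytic system has finitely many fixed points, goes back to Smith (1986). Li and Muldowney (1995) extended the criterion to Banach spaces, and Anikushin (2026) did so for the finiteness theorem. The nondegenerate part of Lemma 3.6 and Lemma 3.7 follow this line of argument. Those results treat one system at a time. What we add is inequality (5), compactness across all network sizes, the analysis at the threshold, and sharpness. Compactifying a family and rescaling at its degenerate members is a strategy borrowed from finite cyclicity theory (Roussarie, 1998).

The cosine-shaped context weights of section 4 adapt the ring model of Ben-Yishai, Lev Bar-Or and Sompolinsky (1995). The breakup of ring attractors into weakly stable fixed points is discussed by Ságodi et al. (2024).

## 6 Conclusion

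The contraction bound $\Upsilon(s)$ determines a second transition in the fixed-input dynamics of RecSOM. Between $\Upsilon(s)$ and $2\Upsilon(s)$ inclusive, multistability is possible, but the number of fixed points is bounded by an absolute constant regardless of the number of neurons. At any larger ratio $\beta/\Upsilon(s)$, suitable weights give each of $N\ge5$ neurons an attractor of its own. The best value of the constant, and whether training can reach the multistable maps just above the threshold, remain open.
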